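# Equilibrium price gaps of indivisible commodities via electrical networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the expected distance between the largest and the smallest equilibrium prices in a finite random economy with indivisible commodities. The economy consists of arbitrary $\mathrm M^\natural$-convex producers and $\mathrm M^\natural$-concave consumers with bounded domains, together with $n$ unit-demand buyers whose value vectors are independent draws from one density. Prices are not restricted in sign, and the set of equilibrium prices is assumed to be bounded. We find the joint law of the largest equilibrium price vector and its shortest-path tree, which turns out to be the random spanning tree of an electrical network. If the density is positive, the expected price gap of a commodity is exactly $1/(n+1)$ times an expected effective resistance, taken in the economy with one more buyer and one more unit of that commodity. As an application, we remove the logarithmic factors from the bound of Kanoria, Saban and Sethuraman on the core of assignment markets with uniform productivities, which matches their lower bound.

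## 1 Introduction

When commodities are indivisible, competition usually confines the price of each to an interval. This paper asks how long that interval is when some of the consumers are drawn at random. The answer is an identity, valid in finite markets, between the length of the interval and an effective resistance.

In mathematical economics, the lattice structure of equilibrium prices goes back to Shapley and Shubik (1972) and Gul and Stacchetti (1999). Danilov, Koshevoy and Murota (2001) obtained existence theorems that cover $\mathrm M^\natural$-convex producers and $\mathrm M^\natural$-concave consumers. For that model, Murota and Tamura (2001) showed that the largest and the smallest equilibrium price vectors are shortest-path distances in a network on the commodities. The gap between the two is thus the length of a round trip in their network. It also matters for incentives, since extreme equilibrium prices bound the deficit of the Vickrey mechanism from below (Delacrétaz, Loertscher and Mezzetti, 2022).

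Estimates of the gap are known for assignment markets. Kanoria, Saban and Sethuraman (2014) considered $n$ agents with at most $\ell$ types on each side and uniformly distributed productivities. Under an imbalance condition, they bounded the expected size of the core by $n^{-1/\ell}$ times a power of $\log n$, and they gave markets in which it is $\Omega(n^{-1/\ell})$. Their proof uses union bounds over spacings of order statistics.

In probability theory, there are exact results for assignment problems with a fixed supply. The random polytopes of Dempster (1972) are, after a change of coordinates, the equilibrium price sets of logit buyers. Dempster found their expected volume and the Dirichlet laws of their extremal vertices; see also Jacob, Gong, Edlefsen and Dempster (2021). Mordant (2026) obtained the exact density of a shortest-path dual potential for uniform costs, by a change of variables along the shortest-path tree. Xu (2026) expressed the expected optimal cost, for general independent and identically distributed rows, as a transport cost averaged over Dirichlet masses. These works have no producers and no multi-unit consumers.

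In this paper, we add $n$ random unit-demand buyers to an arbitrary economy of the Murota–Tamura type with bounded domains. At each price vector we form an electrical network on the commodities and the option $0$ of buying nothing. The conductance of an edge is the density of buyers indifferent between its ends, and the other agents act as short circuits. Theorem 4.3 gives the law of the largest equilibrium price vector $\overline p_n(x)$ for total endowment $x$, and shows that the indifferent buyers form the random spanning tree of this network. Theorem 4.4 shows that, for a positive density and a bounded price set,
$$
\mathbf E\bigl[\overline p_n(x)(j)-\underline p_n(x)(j)\bigr]=\frac1{n+1}\,\mathbf E\bigl[R_{0j}\bigl(\overline p_{n+1}(x+\chi_j)\bigr)\bigr],
$$
where $\underline p_n(x)$ is the smallest equilibrium price vector, $\chi_j$ is one unit of commodity $j$, and $R_{0j}$ is the effective resistance. For logit buyers, and for densities bounded above and below on a cube, we deduce bounds whose constants depend neither on the other agents nor on the number of commodities. One consequence is the sharp order $n^{-1/\ell}$ in the model of Kanoria, Saban and Sethuraman.

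Our change of variables is of the same kind as Mordant's. The new ingredient is Lemma 4.1: by $\mathrm M^\natural$-convexity, the condition that the other agents clear the market does not depend on the tree, so that the trees can be summed by Kirchhoff's theorem.

Section 2 sets up the model, and Section 3 collects what we need on $\mathrm M^\natural$-convexity and electrical networks. Section 4 proves the exact formulas. Section 5 derives the bounds.

## 2 The Model

Let $K$ be a set of $m\ge1$ commodities, and let $\hat K=\{0\}\cup K$ be the set of *options*. We write $\chi_k\in\mathbf Z^K$ for the unit vector of $k\in K$, and put $\chi_0=0$ and $\chi_Z=\sum_{i\in Z}\chi_i$ for $Z\subseteq\hat K$. A price vector $p\in\mathbf R^K$ is extended by $p(0)=0$.

The *background* consists of finitely many producers with $\mathrm M^\natural$-convex costs and consumers with quasilinear $\mathrm M^\natural$-concave utilities, all with bounded effective domains. Let $\Psi$ be their aggregate cost function in the sense of Murota and Tamura (2001). Then $C(y)=\Psi(-y)$ is their least net cost of supplying $y$. It is $\mathrm M^\natural$-convex with a finite domain, and nothing else about the background will be used. The net supply of the background at $p$ is
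$$
Y(p)=\arg\max_{y\in\mathbf Z^K}\{\langle p,y\rangle-C(y)\}.
$$

There are also $n$ *buyers*, each of whom takes one option. Buyer $a$ values option $k$ at $\xi_a(k)$, with $\xi_a(0)=0$. The vectors $\xi_a\in\mathbf R^K$ are independent and have a common Borel density $f$. Their coordinates may be dependent. An option is *optimal* for $a$ at $p$ if it maximizes $\xi_a(k)-p(k)$, and $a$ is *tied* if she has more than one optimal option.

For an assignment $\sigma:\{1,\dots,n\}\to\hat K$, put $y_\sigma=\sum_a\chi_{\sigma(a)}$. Given a total endowment $x\in\mathbf Z^K$, a pair $(\sigma,p)$ is an *equilibrium* if every $\sigma(a)$ is optimal at $p$ and $y_\sigma-x\in Y(p)$. Let $P_n(x)$ be the set of equilibrium price vectors, and let
$$
W_n(x)=\max_\sigma\Bigl\{\sum_a\xi_a(\sigma(a))-C(y_\sigma-x)\Bigr\}.
$$
The effective domain $X_n$ of $W_n$ is not random, and $X_n+\chi_k\subseteq X_{n+1}$ for $k\in\hat K$. For $x\in X_n$ the maximizing assignment is almost surely unique. We denote by $n_i$ the number of buyers to whom it gives option $i$.

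The following facts are standard. Parts (a) and (b) are the description of equilibria used by Murota and Tamura, without the sign constraint. Part (c) holds because its right-hand side satisfies the triangle inequality.

**Lemma 2.1** (Murota and Tamura, 2001; Murota, 2003) *The function $W_n$ is $M^\natural$-concave, and $P_n(x)\ne\emptyset$ if and only if $x\in X_n$. For such $x$ the following hold.*

(a) *$(\sigma,p)$ is an equilibrium if and only if $\sigma$ is a maximizing assignment and $p\in P_n(x)$.*

(b) *For a maximizing $\sigma$ and $y=y_\sigma-x$, the set $P_n(x)$ is defined by the inequalities*
$$
p(i)-p(j)\le\min\Bigl\{\min_{a:\sigma(a)=i}\bigl(\xi_a(i)-\xi_a(j)\bigr),\ C(y+\chi_i-\chi_j)-C(y)\Bigr\}\quad(i,j\in\hat K,\ i\neq j).\tag{1}
$$

(c) $\sup\{p(j)-p(i)\mid p\in P_n(x)\}=W_n(x)-W_n(x+\chi_i-\chi_j)$.

We call $x$ *$i$-interior* if $x+\chi_i-\chi_k\in X_n$ for all $k\in\hat K$, and *interior* if this holds for every $i\in\hat K$. By (b) and (c), $P_n(x)$ has a largest element $\overline p_n(x)$ exactly when $x$ is $0$-interior. It is nonempty and bounded exactly when $x$ is interior, and it then also has a smallest element $\underline p_n(x)$.

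The *gap* $w_{ij}(x)$ is the length of the range of $p(j)-p(i)$ over $P_n(x)$. By (c),
$$
w_{ij}(x)=2W_n(x)-W_n(x+\chi_i-\chi_j)-W_n(x-\chi_i+\chi_j).\tag{2}
$$
For interior $x$ we have $w_{0j}(x)=\overline p_n(x)(j)-\underline p_n(x)(j)$.

Murota and Tamura also require $p\ge0$. For $0$-interior $x$, an equilibrium in their sense exists if and only if $\overline p_n(x)\ge0$, and $\overline p_n(x)$ is then their largest price vector. Whenever their price set is nonempty, it equals the set $P_n(x)$ obtained by adding to the background a consumer with zero utility on $\{0,1\}^K$.

## 3 M-convexity and electrical networks

### 3.1 Faces and blocks

For $y\in\mathbf Z^K$, let $\hat y\in\mathbf Z^{\hat K}$ be its extension by $\hat y(0)=-\sum_{k\in K}y(k)$. The $\mathrm M^\natural$-convexity of $C$ means that, whenever $y,y'\in\operatorname{dom}C$ and $\hat y(i)>\hat y'(i)$, there is $j\in\hat K$ with $\hat y(j)<\hat y'(j)$ and
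$$
C(y)+C(y')\ge C(y-\chi_i+\chi_j)+C(y'+\chi_i-\chi_j).\tag{3}
$$
If $y,y'\in Y(p)$, then both new points lie in $Y(p)$.

The sets of price vectors on which $Y(p)$ is constant are called *faces*. They form a finite partition of $\mathbf R^K$. Let $F$ be a face with supply set $Y$. Join $i,j\in\hat K$ if $Y$ contains two points that differ by $\chi_i-\chi_j$. The connected components of this graph are the *blocks* of $F$, and their number is denoted by $d(F)+1$.

**Lemma 3.1** (a) *$F$ is a relatively open subset of a translate of the space of price vectors that are constant on each block. Its dimension is $d(F)$.*

(b) *If $y$, $y+\chi_i-\chi_j$ and $y+\chi_j-\chi_k$ lie in $Y$, then so does $y+\chi_i-\chi_k$.*

(c) *Let $y\in Y$. For every block $B$, let $i_B,j_B\in B$ satisfy $y+\chi_{j_B}-\chi_{i_B}\in Y$. Then $y+\sum_B(\chi_{j_B}-\chi_{i_B})\in Y$.*

**Proof.** (a): The face is defined by the equations $\langle p,y-y'\rangle=C(y)-C(y')$ for $y,y'\in Y$ and finitely many strict inequalities. By (3), any two points of $Y$ are joined within $Y$ by steps $\chi_i-\chi_j$. Hence the differences $y-y'$ span the same space as the vectors $\chi_i-\chi_j$ with $i,j$ in one block.

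(b): We may assume that $i,j,k$ are distinct. Apply (3) to the last two points and the index $i$. The only possible partner is $j$.

(c): Consider two nontrivial exchanges, in blocks $B\ne B'$. Apply (3) to $y+\chi_{j_B}-\chi_{i_B}$ and $y+\chi_{j_{B'}}-\chi_{i_{B'}}$ with the index $i_{B'}$. The partner is $i_B$ or $j_{B'}$, and it must lie in $B'$. So it is $j_{B'}$, and the two exchanges can be made together. Thus, after one exchange has been made, each of the others is still available. Induction completes the proof. ∎

We give $F$ the Lebesgue measure $dp$ whose coordinates are the prices of one commodity from each block not containing $0$. If $F$ is a point, this is the unit mass. Following the trimming operation of Postnikov (2009), we put
$$
Y^\circ(F)=\Bigl\{y\in\mathbf Z^K\Bigm| y+\sum_B\chi_{j_B}\in Y\ \text{ for every choice of one } j_B\text{ in each block }B\Bigr\}.
$$

### 3.2 The network of indifferent buyers

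Let $u_i(p)$ be the probability that option $i$ is optimal for a buyer at $p$. For $i\ne j$, decompose Lebesgue measure on $\mathbf R^K$ as $d\xi=d\xi'\,d\delta$, where $\delta=\xi(i)-\xi(j)$ and $d\xi'$ is a measure on the hyperplane on which $\delta$ is constant. Define
$$
c_{ij}(p)=c_{ji}(p)=\int f(\xi)\,d\xi',
$$
where the integral is over those $\xi$ for which exactly $i$ and $j$ are optimal at $p$. For smooth, rapidly decreasing $f$, this is the cross-price derivative $\partial u_i/\partial p(j)$ when $j\in K$.

For $p\in F$, let $\mathcal E(p)$ be the electrical network obtained from the complete graph on $\hat K$, with conductances $c_{ij}(p)$, by contracting each block of $F$. If $i$ and $j$ lie in different blocks, then $c_{ij}(p)$ is finite for almost every $p\in F$, because it is at most the density of $\delta$ at $p(i)-p(j)$.

Let $\emptyset\ne Z\subseteq\hat K$. We call $F$ *$Z$-free* if the elements of $Z$ lie in distinct blocks. In that case, let $\mathcal T_Z(F)$ be the family of sets of pairs $\{i,j\}\subseteq\hat K$ that form a spanning tree once every block is contracted and the blocks meeting $Z$ are identified. Otherwise let $\mathcal T_Z(F)=\emptyset$. Put
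$$
c^T(p)=\prod_{\{i,j\}\in T}c_{ij}(p),\qquad \tau_Z(p)=\sum_{T\in\mathcal T_Z(F)}c^T(p),\qquad\tau=\tau_{\{0\}}.
$$

Let $R_{ij}(p)$ be the effective resistance between $i$ and $j$ in $\mathcal E(p)$; it is zero if they lie in one block. If $\mathcal E(p)$ is connected, let $G_{ij}(p)$ be the voltage at $i$ when a unit current enters at $j$ and leaves at $0$, with $0$ grounded. We use the following classical results (Chaiken, 1982; Lyons and Peres, 2016).

**Theorem 3.2** (a) *Effective resistance satisfies the triangle inequality. It does not increase when conductances are raised or vertices are identified.*

(b) *If $i\ne j$ and $R_{ij}<\infty$, then $\tau_{\{i,j\}}=R_{ij}\,\tau$.*

(c) *If the network is connected, then $2G_{ij}=R_{0i}+R_{0j}-R_{ij}$, and $\tau_{\{0\}\cup J}=\tau\det(G_{ij})_{i,j\in J}$ for $J\subseteq K$.*

In (b) the network need not be connected. If it has a component containing neither $i$ nor $j$, both sides vanish.

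## 4 Distribution of equilibrium prices

We measure a projection of $P_n(x)$ by counting the top points of its fibres. Fix a nonempty $Z\subseteq\hat K$ and $i_0\in Z$, and put
$$
r=|Z|-1,\qquad \pi(p)=\bigl(p(i)-p(i_0)\bigr)_{i\in Z\setminus\{i_0\}}\in\mathbf R^r.
$$
A vector $p\in P_n(x)$ is *$Z$-maximal* if $q(k)-q(i_0)\le p(k)-p(i_0)$ for all $k\in\hat K$ and all $q\in P_n(x)$ with $\pi(q)=\pi(p)$. Each fibre of $\pi$ contains at most one such vector. If $x$ is $i$-interior for some $i\in Z$, every nonempty fibre contains one, since it is a system of difference constraints that is bounded above relative to $p(i)$. The $\{0\}$-maximal vector is $\overline p_n(x)$.

Given an equilibrium $(\sigma,p)$, draw an arc $i\to j$ when (1) is tight. This happens in two ways:

- a *buyer arc* comes from a buyer who is assigned $i$ and for whom $j$ is also optimal;
- a *background arc* comes from $y_\sigma-x+\chi_i-\chi_j\in Y(p)$, and stays within a block.

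Then $p$ is $Z$-maximal if and only if every option has a directed path to $Z$. Indeed, adding (1) along such paths gives maximality. Conversely, no arc leaves the set of options without such a path, so their prices can all be raised slightly relative to the others.

For $s\in\mathbf Z_+^{\hat K}$, write $|s|=\sum_is(i)$ and $u^s/s!=\prod_iu_i^{s(i)}/s(i)!$, and let $s_K$ be the restriction of $s$ to $K$. Define
$$
A_F(n,x)=\{s\in\mathbf Z_+^{\hat K}\mid |s|=n-d(F),\ s_K-x\in Y^\circ(F)\}.
$$

**Lemma 4.1** *Fix $x\in\mathbf Z^K$, $t\in\mathbf R^r$ and a $Z$-free face $F$. Almost surely, a vector $p\in F$ with $\pi(p)=t$ is a $Z$-maximal element of $P_n(x)$ if and only if the following two conditions hold.*

(i) *Exactly $d(F)-r$ buyers are tied at $p$, each between two options, and these pairs form a member $T$ of $\mathcal T_Z(F)$.*

(ii) *The vector $s$ that counts the choices of the other buyers lies in $A_F(n+r,x+\chi_Z)$.*

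*In that case $n_i=s(i)$ for $i\in Z$.*

**Proof.** Call a block a *root block* if it meets $Z$. There are $e=d(F)-r$ other blocks. Let $\Gamma$ be the multigraph obtained by contracting the blocks and identifying the root blocks. It has $e+1$ vertices.

We first discard a null event. For each tied buyer, choose any spanning tree on her optimal options. We claim that, almost surely, for all $p\in F$ with $\pi(p)=t$, the chosen edges together form a forest in $\Gamma$, without loops or parallel edges. An edge $\{i,j\}$ of buyer $a$ gives the equation $\xi_a(i)-\xi_a(j)=p(i)-p(j)$. Add these equations around a cycle of $\Gamma$. The right-hand side becomes a constant determined by $F$, $t$ and the cycle, since price differences within a vertex of $\Gamma$ are fixed. The left-hand side is a nonzero linear form in the values, since the edges of each buyer are acyclic in $\hat K$. There are finitely many such equations, and each has probability zero. This proves the claim.

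Suppose that $p$ is $Z$-maximal. Let $\sigma$ be the maximizing assignment and put $y=y_\sigma-x$. Some arc leaves each nonroot block $B$, and it must be a buyer arc. Denote its tail by $i_B\in B$. The $e$ buyers involved are distinct, because they are assigned options in distinct blocks. A forest in $\Gamma$ has at most $e$ edges, so by the claim there are no further ties, and (i) holds. In particular, these $e$ arcs are the only buyer arcs.

For a root block $B$, let $i_B$ be its element of $Z$. In any block $B$, a path from $j\in B$ to $Z$ must reach $i_B$ through background arcs. Lemma 3.1(b) gives $y+\chi_j-\chi_{i_B}\in Y(p)$ for every $j\in B$. By Lemma 3.1(c), $y-\sum_B\chi_{i_B}\in Y^\circ(F)$. On the other hand,
$$
y-\sum_B\chi_{i_B}=s_K-x-\chi_Z,\tag{4}
$$
because the tied buyers consume exactly the options $i_B$ of the nonroot blocks. Since $|s|=n-e=n+r-d(F)$, we obtain (ii). No tied buyer is assigned an element of $Z$, so $n_i=s(i)$ for $i\in Z$.

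Conversely, assume (i) and (ii). Orient $T$ toward the root of $\Gamma$. Each nonroot block $B$ is then left by exactly one edge, with tail $i_B\in B$. Assign $i_B$ to the buyer of that edge, and assign each untied buyer her optimal option. Define $i_B$ for root blocks as before. Then (4) holds. By (ii), $y\in Y(p)$, and $y+\chi_j-\chi_{i_B}\in Y(p)$ for all $j\in B$. Hence we have an equilibrium in which every option has a path to $Z$. ∎

Condition (ii) does not mention $T$. This is why the next formula factorizes. When it exists, let $p_t$ be the $Z$-maximal vector with $\pi(p_t)=t$, and let $T_t$ and $s_t$ be its tree and count vector.

**Lemma 4.2** *For every $x\in\mathbf Z^K$ and every nonnegative Borel function $g$,*
$$
\mathbf E\int g(p_t,T_t,s_t)\,dt=n!\sum_F\int_F\ \sum_{T\in\mathcal T_Z(F)}\ \sum_{s\in A_F(n+r,\,x+\chi_Z)}g(p,T,s)\,c^T(p)\,\frac{u(p)^s}{s!}\,dp.\tag{5}
$$
*The integral on the left is over those $t$ for which $p_t$ exists. For $r=0$, the measure $dt$ is the unit mass.*

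**Proof.** A face that is not $Z$-free is mapped by $\pi$ into a hyperplane and can be ignored. Fix $t$, a $Z$-free face $F$, a tree $T\in\mathcal T_Z(F)$ and a count vector $s\in A_F(n+r,x+\chi_Z)$. Put $e=d(F)-r$. Label the edges of $T$ by distinct buyers, in one of $n!/(n-e)!$ ways.

For an edge $\{i,j\}$ with label $a$, let $\delta_{ij}=\xi_a(i)-\xi_a(j)$. Exactly one $p$ in the affine hull of $F$ satisfies $\pi(p)=t$ and $p(i)-p(j)=\delta_{ij}$ for all $\{i,j\}\in T$. Use as coordinates for $p$ the prices, relative to $p(i_0)$, of one option in each nonroot block. The map from these coordinates to $(\delta_{ij})$ is affine, and its matrix is the reduced incidence matrix of a tree. Its Jacobian is therefore $\pm1$.

Now hold $(\delta_{ij})$ fixed. Integrating over the remaining coordinates of the labelled buyers, on the event that their optimal options are exactly their edges, gives $c^T(p)$. The other buyers are independent of the labelled ones. They are untied with count vector $s$ with probability $(n-e)!\,u(p)^s/s!$.

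By Lemma 4.1, these events exhaust, up to a null set, the event that $p_t$ exists. They are disjoint, since $p_t$ is unique and determines $F$, $T$, the labels and $s$. Sum over them and integrate over $t$. By Tonelli's theorem we obtain (5), because $t$ and the coordinates above are obtained from the coordinates defining $dp$ by an affine map of Jacobian $\pm1$. ∎

Taking $Z=\{0\}$ gives the law of the largest equilibrium price vector.

**Theorem 4.3** *Let $f$ be any density and let $x$ be $0$-interior. On each face $F$, the vector $\overline p_n(x)$ has density*
$$
n!\ \tau(p)\sum_{s\in A_F(n,x)}\frac{u(p)^s}{s!}\tag{6}
$$
*with respect to $dp$. Given $\overline p_n(x)=p$, the pairs between which buyers are tied form a spanning tree of $\mathcal E(p)$. It equals $T$ with probability $c^T(p)/\tau(p)$, independently of the count vector of the untied buyers.*

The tight arcs at $\overline p_n(x)$ are the arcs of shortest paths in the network (1). So the shortest-path tree behind the algorithm of Murota and Tamura, with the blocks contracted, is the weighted uniform spanning tree of $\mathcal E(p)$. By Wilson (1996), the chain of tied buyers that links a commodity to option $0$ is a loop-erased random walk. The mass that (6) gives to $\{p\ge0\}$ is the probability that an equilibrium with nonnegative prices exists. With no background there is a single face and at most one count vector, which is the situation of Dempster (1972) and Mordant (2026).

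We also record that, for arbitrary $n$ and $x$, Lemma 4.2 with $Z=\{0\}$ and $g=1$ gives
$$
n!\sum_F\int_F\tau(p)\sum_{s\in A_F(n,x)}\frac{u(p)^s}{s!}\,dp\le1.\tag{7}
$$

We come to the main result.

**Theorem 4.4** *Suppose that $f$ is positive everywhere. The following identities hold in $[0,\infty]$.*

(a) *If $i\ne j$ and $x$ is $i$-interior, then*
$$
\mathbf E\,w_{ij}(x)=\frac1{n+1}\,\mathbf E\,R_{ij}\bigl(\overline p_{n+1}(x+\chi_i+\chi_j)\bigr).
$$

(b) *If $x$ is $0$-interior and $J\subseteq K$ has $r\ge1$ elements, then the projection of $P_n(x)$ to $\mathbf R^J$ has expected volume*
$$
\frac{n!}{(n+r)!}\,\mathbf E\,\det\Bigl(G_{ij}\bigl(\overline p_{n+r}(x+\chi_J)\bigr)\Bigr)_{i,j\in J}.
$$

**Proof.** Take $Z=\{i,j\}$ in (a) and $Z=\{0\}\cup J$ in (b), and apply (5) with $g=1$. Every nonempty fibre has a $Z$-maximal element, so the left-hand side is the expected volume of $\pi(P_n(x))$. The right-hand side is
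$$
n!\sum_F\int_F\tau_Z(p)\sum_{s\in A_F(n+r,\,x+\chi_Z)}\frac{u(p)^s}{s!}\,dp.\tag{8}
$$
Since $X_n+\chi_k\subseteq X_{n+1}$, the endowment $x+\chi_Z$ is $0$-interior for the economy with $n+r$ buyers. Since $f>0$, we have $0<\tau<\infty$ almost everywhere on each face. Comparison with (6) shows that (8) equals
$$
\frac{n!}{(n+r)!}\,\mathbf E\Bigl[\frac{\tau_Z}{\tau}\bigl(\overline p_{n+r}(x+\chi_Z)\bigr)\Bigr].
$$
Theorem 3.2 identifies the ratio in both cases. ∎

The same network gives the response of all prices to a shortage. On average, withdrawing one unit of a commodity raises prices as a unit current raises voltages.

**Theorem 4.5** *Suppose that $f$ is positive everywhere and has a finite first moment. If $z-\chi_i-\chi_j\in X_n$ for all $i,j\in\hat K$, then for all $i,j\in K$,*
$$
\mathbf E\bigl[\overline p_n(z-\chi_j)(i)-\overline p_n(z)(i)\bigr]=\frac1{n+1}\,\mathbf E\,G_{ij}\bigl(\overline p_{n+1}(z)\bigr).
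$$

**Proof.** For $k,l\in\hat K$ put $v_{kl}=w_{kl}(z-\chi_k-\chi_l)$, so that $v_{kk}=0$. By (2),
$$
v_{kl}=2W_n(z-\chi_k-\chi_l)-W_n(z-2\chi_k)-W_n(z-2\chi_l),
$$
which is integrable. By Lemma 2.1(c), the price change in question is
$$
W_n(z-\chi_i)+W_n(z-\chi_j)-W_n(z)-W_n(z-\chi_i-\chi_j)=\tfrac12(v_{0i}+v_{0j}-v_{ij}).
$$
The endowment $z-\chi_k-\chi_l$ is $k$-interior, so Theorem 4.4(a) gives $(n+1)\mathbf E\,v_{kl}=\mathbf E\,R_{kl}(\overline p_{n+1}(z))$. Now apply Theorem 3.2(c). ∎

For an illustration, take one commodity, one buyer, $x=0$, and a producer who can make one unit at cost $b$. The gap is $|\xi-b|$. Let $H$ be the distribution function of $\xi$. With two buyers and one unit of endowment, the largest price has density $2fH$ below $b$ and $2f(1-H)$ above $b$, and there the resistance is $1/f$. It also has an atom at $b$, where the producer shorts the network. Theorem 4.4(a) thus reads $\mathbf E|\xi-b|=\int_{-\infty}^bH+\int_b^\infty(1-H)$.

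The assumption of unit demand for the random buyers cannot simply be dropped. With one commodity and no background, suppose that each buyer wants up to two units at a constant marginal value. Then the gap is zero at every odd feasible supply, although the resistance is positive.

## 5 Bounds on the gap

Short circuits only lower resistances. We can therefore obtain bounds that are uniform over all backgrounds by estimating the uncontracted network. We treat two classes of buyers.

*Logit buyers* with scale $\beta>0$ have $\xi(k)=\theta(k)+\beta(g_k-g_0)$, where the $g_k$ are independent standard Gumbel variables. A direct integration gives $c_{ij}=u_iu_j/\beta$. The potential equal to $\beta/u_i$ at $i$, to $-\beta/u_j$ at $j$ and to zero elsewhere drives a unit current from $i$ to $j$ in the uncontracted network. Hence
$$
R_{ij}\le\beta\,(u_i^{-1}+u_j^{-1}),\tag{9}
$$
with equality if there is no background.

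*Cube buyers* with ratio $\kappa$ have a density that vanishes outside a cube $\theta+(0,1)^K$ and satisfies $f_{\min}\le f\le f_{\max}$ on it, where $f_{\min}>0$ and $\kappa=f_{\max}/f_{\min}$. Put $\gamma=1-1/m$.

**Lemma 5.1** *For cube buyers, if $i\ne j$ and $u_i(p),u_j(p)>0$, then $R_{ij}(p)\le2\kappa\,(u_i(p)^{-\gamma}+u_j(p)^{-\gamma})$.*

**Proof.** Compared with the uniform density, conductances are multiplied by at least $f_{\min}$, and the $u_i$ by at most $f_{\max}$. Since $f_{\max}\ge1$, it suffices to treat the uniform density and the uncontracted network.

Put $t_k=p(k)-\theta(k)$ and $\phi(t)=\min\{\max\{t,0\},1\}$. Let $h\in K$ minimize $t_k$. Some commodity has $u_k>0$, so $t_h<1$. We show that $R_{ih}\le2u_i^{-\gamma}$ whenever $u_i>0$ and $i\ne h$. The triangle inequality then gives the lemma. Note that
$$
u_0=\prod_{l\in K}\phi(t_l),\qquad c_{0k}=\prod_{l\in K\setminus\{k\}}\phi(t_l)\quad\text{if }0<t_k<1.
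$$

If $i=0$, then $t_h>0$ and $t_h^m\le u_0$. Hence $c_{0h}=u_0/t_h\ge u_0^\gamma$.

Now let $i\in K\setminus\{h\}$, so that $m\ge2$. Put $\varepsilon=\max\{t_h,0\}$ and define $\delta$ by $\varepsilon+\delta=1-t_i+t_h\le1$. Since $u_i>0$, we have $\delta>0$. Integration over the buyer's surplus gives
$$
u_i=\int_\varepsilon^{\varepsilon+\delta}v\,\Pi(v)\,dv,\qquad c_{ih}=\int_\varepsilon^{\varepsilon+\delta}\Pi(v)\,dv,\qquad\Pi(v)=\prod_{l\in K\setminus\{i,h\}}\phi(v+t_l-t_h)\ge v^{m-2}.
$$

Suppose first that $\delta\ge\varepsilon/m$. Then $\varepsilon^m\le(\varepsilon+\delta)^m/2$, so $u_i\ge(\varepsilon+\delta)^m/(2m)$. It follows that $\varepsilon+\delta\le2u_i^{1/m}$, and $c_{ih}\ge u_i/(\varepsilon+\delta)\ge u_i^\gamma/2$.

Suppose next that $\delta<\varepsilon/m$. Then $\varepsilon=t_h>0$, $t_i=1-\delta\in(0,1)$, and $\phi(t_l)\ge\varepsilon$ for all $l$. Hence $c_{0i}\ge\varepsilon^{m-1}$ and
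$$
u_i\le\delta\prod_{l\in K\setminus\{i\}}\phi(t_l+\delta)\le\frac\varepsilon m\Bigl(1+\frac1m\Bigr)^{m-1}c_{0i}\le\varepsilon\,c_{0i}\le c_{0i}^{1/\gamma}.
$$
Also $c_{0h}\ge c_{0i}$, because $t_i\ge t_h$. So the path from $i$ through $0$ to $h$ has resistance at most $2u_i^{-\gamma}$. ∎

**Theorem 5.2** *Let the background be arbitrary and let $x$ be interior. For distinct $i,j\in\hat K$, put $\mu=\min\{n_i,n_j\}$.*

(a) *For logit buyers, $\mathbf E[\mu\,w_{ij}(x)]\le2\beta$.*

(b) *For cube buyers, $\mathbf E\bigl[\mathbf 1_{\{\mu\ge1\}}\,\mu^{1-1/m}\,w_{ij}(x)\bigr]\le4\kappa\,(n+1)^{-1/m}$.*

**Proof.** Let $Z=\{i,j\}$. Let $\nu$ be the measure $n!\,\tau(p)\,u(p)^s/s!\ dp$ on the pairs $(p,s)$ for which $p$ lies in a face $F$, $u_i(p)u_j(p)>0$, and $s\in A_F(n+1,x+\chi_Z)$. By (7), its total mass is at most $1/(n+1)$.

Lowering $s(i)$ by one turns $(s(i)/u_i)\,u^s/s!$ into the weight of a member of $A_F(n,x+\chi_j)$. Thus (7), and the same argument for $j$, give
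$$
\int\frac{s(i)}{u_i}\,d\nu\le1,\qquad\int\frac{s(j)}{u_j}\,d\nu\le1.\tag{10}
$$

Let $\varphi\ge0$ be a function with $\varphi(0)=0$. Apply (5) with $g=\varphi(\min\{s(i),s(j)\})$. By the last assertion of Lemma 4.1, the left-hand side is $\mathbf E[\varphi(\mu)w_{ij}(x)]$. A term on the right vanishes unless $u_iu_j>0$. In that case $R_{ij}<\infty$ by (9) or Lemma 5.1, and Theorem 3.2(b) applies. Therefore
$$
\mathbf E[\varphi(\mu)\,w_{ij}(x)]=\int\varphi(\min\{s(i),s(j)\})\,R_{ij}(p)\,d\nu.
$$

Part (a) follows from (9) and (10). For (b), Lemma 5.1 bounds the integral by
$$
2\kappa\int\Bigl[\Bigl(\frac{s(i)}{u_i}\Bigr)^\gamma+\Bigl(\frac{s(j)}{u_j}\Bigr)^\gamma\Bigr]d\nu\le4\kappa\,(n+1)^{-(1-\gamma)},
$$
where the last step uses Hölder's inequality and (10). ∎

The constant in (a) is best possible. With no background and $n_i=n_j$, every inequality in its proof is an equality.

Since the background is arbitrary, Theorem 5.2 can be applied to one population of a market after conditioning on all the others. We do this for the model of Kanoria, Saban and Sethuraman (2014).

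In that model there are finitely many types of workers and of employers. Type $t$ has $N_t\ge1$ agents, and $m_t$ denotes the number of types on the opposite side. A worker $a$ of type $k$ and an employer $b$ of type $q$ together produce
$$
v(k,q)+\eta_a(q)+\epsilon_b(k),
$$
where $v$ is fixed and all the $\eta_a(q)$ and $\epsilon_b(k)$ are independent and uniform on $[0,1]$. The market is *unbalanced* if no nonempty set of worker types has the same number of agents as a set of employer types. Let $\Delta$ be the maximum, over all agents, of the difference between the agent's largest and smallest payoffs in the core.

**Theorem 5.3** *In every unbalanced market of this kind,*
$$
\mathbf E\,\Delta\le2\sum_t m_t(m_t+1)\,(N_t+1)^{-1/m_t}.
$$
*In particular, suppose that there are $N$ agents, at most $\ell$ types on each side, and at least $cN$ agents of every type, with $\ell$ and $c>0$ fixed. Then $\mathbf E\,\Delta=O(N^{-1/\ell})$.*

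**Proof.** Introduce one commodity for each pair $(k,q)$. An employer $b$ of type $q$ buys at most one commodity $(k,q)$ and values it at $\epsilon_b(k)$. A worker $a$ of type $k$ supplies at most one commodity $(k,q)$, at cost $-v(k,q)-\eta_a(q)$. The endowment is $0$. It is interior, since every commodity has a potential buyer and a potential seller.

Fix an optimal matching. Given a core payoff vector $\omega$, let $p(k,q)$ be the maximum of $\epsilon_b(k)-\omega_b$ over employers $b$ of type $q$. By stability, no agent can obtain more than her core payoff at these prices. The payoffs of a matched pair add up to its product, so both agents obtain exactly their core payoffs. Thus $p$ is an equilibrium price vector. Unmatched agents always receive zero, so $\Delta$ is at most the largest gap $w_{0j}$ of a traded commodity $j$.

Fix a type $t$ and condition on the agents of all other types. Let $K_t$ be the set of the $m_t$ commodities that involve $t$. Restrict the cost function of the other agents to $\mathbf Z^{K_t}$, and reverse all signs if $t$ is a worker type. Both operations preserve $\mathrm M^\natural$-convexity. We obtain the model of Section 2, with $N_t$ cube buyers of ratio $1$. By (2), the gaps between options in $\{0\}\cup K_t$ are the same as in the full economy.

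Let $S_t$ be the sum of $w_{ij}$ over the unordered pairs of options $i,j\in\{0\}\cup K_t$ that are both chosen by some agent of type $t$. By Theorem 5.2(b),
$$
\mathbf E\,S_t\le4\binom{m_t+1}{2}(N_t+1)^{-1/m_t}.
$$

Finally, we chain the gaps as Kanoria, Saban and Sethuraman do. Form the bipartite graph on the types whose edges are the traded commodities. Since the market is unbalanced, every component contains a type with an unmatched agent. Hence each edge $j$ starts a simple path that ends at such a type. Two consecutive edges of the path are options chosen by agents of their common type, and the last edge and option $0$ are both chosen by agents of the last type. Gaps satisfy the triangle inequality, so $w_{0j}\le\sum_tS_t$. Taking expectations completes the proof. ∎

The core size of Kanoria, Saban and Sethuraman is an average of the differences whose maximum is $\Delta$. Theorem 5.3 therefore removes the logarithmic factors from the upper bound in their Theorem 1. Together with their lower bound, it shows that the worst-case expected size of the core has order exactly $N^{-1/\ell}$.
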